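# High Dimensional Generalized Linear Models with Coarse Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse generalized linear model with $p$ heavy-tailed covariates is fitted to $n$ observations of a stationary time series. The sample is cut into $K$ consecutive periods, and each observation is dated only by its period. We ask how large $K$ must be for the i.i.d. sub-Gaussian rate to be attainable. When the sparsity is fixed and the functional dependence measure decays like $\exp(-m^\gamma)$, $0<\gamma<1$, it is necessary and sufficient that $K$ be at least of order $(\log p)(n^{-1}\log p)^{\gamma/(2-2\gamma)}$. Under polynomial decay, in a polynomial range of dimensions, the answer is one, two or three, and we locate the transitions. We also find the exact minimax rate for $K=1$ under stretched exponential decay with growing sparsity. This case contains all regularized $M$-estimators. There are dimensions at which every such estimator is inconsistent although the i.i.d. rate is attainable.

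*Keywords:* generalized linear model, functional dependence measure, minimax rate, permutation invariance, robust estimation.

## 1. Introduction

Regressions with many more covariates than observations are routinely fitted to time series. The estimators are usually those designed for independent samples. A loss is summed over the observations, a penalty is added, and heavy-tailed variables may be truncated first [4]. Serial dependence enters only the analysis. Under polynomially decaying dependence the resulting Lasso bounds contain a power of the dimension [1, 3, 18]. Under stretched exponential mixing they require the sample size to exceed a higher power of its logarithm [16].

Han, Tsay and Wu [6] developed this theory for generalized linear models (GLMs), using the functional dependence measure of [17]. Under geometric decay they showed that the Lasso with truncated covariates has $\ell_2$ error of order $(\log n)\sqrt{s\log p/n}$, where $s$ is the sparsity. Their Remark 3.6 argues that geometric decay is needed. With polynomial decay even bounded sums can have polynomial tails, so no robust regularized $M$-estimator should come close to the i.i.d. rate.

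The estimators in that remark are all symmetric functions of the observations. This suggests asking how much of the time index has to be kept. Suppose that we know only in which of $K$ consecutive periods each observation fell, as when records retain the year but not the day. *What is the smallest $K$ for which the i.i.d. rate is attainable?* To our knowledge this question has not been studied.

For fixed sparsity and dependence measured in $\mathcal L^q$, we obtain the following answer. In the last three rows, $p\asymp n^b$ with $b<q\alpha$, and $\chi=q(\alpha+1/2)$.

| Decay of dependence | Dimension | Periods needed |
|---|---|---|
| $\exp(-m^\gamma)$ | $\log n\le\log p\le cn^\gamma$ | of order $1\vee(\log p)(n^{-1}\log p)^{\gamma/(2-2\gamma)}$ |
| $m^{-\alpha}$ | $b<(\chi-1)/2$ | 1 |
| $m^{-\alpha}$ | $(\chi-1)/2<b<\chi/2$ | 2 |
| $m^{-\alpha}$ | $b>\chi/2$ | 3 |

One estimator gives all the upper bounds. It needs neither geometric decay nor the extra factor $\log n$. For $K=1$ and stretched exponential decay we also determine the dependence on $s$. The minimax rate is then
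$$\sqrt{\frac{s\log p}{n}}+s^{\frac12+\frac1{q-2}}\,\frac{(\log p)^{1/\gamma}}{n}.\tag{1}$$

The mechanism is as follows. Among many irrelevant covariates, some will track the response over a stretch of time. We call such a stretch a *burst*. After shuffling, a short strong burst looks like a weak permanent effect. To deceive an estimator that compares periods, a covariate needs bursts in all or most of them. The difficulty in the lower bounds is that many other covariates then have bursts too, and these reveal which observations were close in time. We resolve this by letting the relevant covariate select the observations on which the bursts act.

The closest procedures are medians of means over consecutive blocks, studied for mixing data in [9, 11], and coordinatewise median-of-means gradients for independent data [19]. Those results bound the error of particular block estimators. Our lower bounds cover every estimator that uses $K$ blocks. Requiring an effect to appear in several subsamples is the idea of partial conjunction tests [2]. Lower bounds for a different invariance, under rotations of the covariates, appear in [5, 15].

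Section 2 introduces the model and the estimator. Section 3 treats stretched exponential dependence, Section 4 treats polynomial dependence, and Section 5 lists what remains open. Concentration inequalities and proofs are in the appendices.

### 1.1. Notation

We write $|x|_\nu$ for the $\ell_\nu$ norm of a vector, $x_S$ for its restriction to $S$, and $\|\xi\|_\nu=(\mathbb E|\xi|^\nu)^{1/\nu}$. Truncation at level $t$ is $\mathcal T_t(x)=\operatorname{sgn}(x)(|x|\wedge t)$, applied coordinatewise. Throughout, $\ell=\log p$. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed. All statements are for sufficiently large $n$.

## 2. The Model

### 2.1. Generalized linear models and coarse time stamps

We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $1\le i\le n$, with
$$\mathbb E(Y_i\mid X_i)=r'(X_i^\top\beta^*)\tag{2}$$
for a known convex function $r$. As in [6], the conditioning is on the current covariates only. The empirical risk is
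$$\mathcal R_n(\beta)=\frac1n\sum_{i=1}^n\{r(X_i^\top\beta)-Y_iX_i^\top\beta\}.$$

Let $n=KN$, and let $I_k=\{(k-1)N+1,\dots,kN\}$ be the $k$th period. Denote by $\mathcal E_K$ the class of estimators that are unchanged when the pairs $(X_i,Y_i)$ are permuted within periods. For randomized estimators we require this in distribution.

The class $\mathcal E_n$ contains all estimators. The class $\mathcal E_1$ contains all regularized $M$-estimators, whatever the loss, penalty or truncation, including those tuned by an information criterion or by cross-validation with random folds.

### 2.2. An estimator that compares periods

The estimator uses the constants $q\ge6$ and $B\ge1$ of Section 3.2 and a small constant $\eta=\eta(B,q)\in(0,1)$. Put
$$\tau=(s/\eta)^{1/(q-2)},\qquad \tau'=(s/\eta)^{2/(q-1)},\qquad \widetilde X_i=\mathcal T_\tau(X_i).$$
Call $S\subset\{1,\dots,p\}$ *regular* if $|S|\le s$ and, for $t\in\{\tau,\tau'\}$,
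$$\sum_{j\in S}\frac1n\sum_i|X_{ij}|^3\le2B^3s,\qquad \sum_{j\in S}\Big\{\frac1n\sum_i(|X_{ij}|-t)_+\Big\}^2\le4B^{2q}s\,t^{2-2q}.\tag{3}$$
Let $\Theta$ be the set of pairs $(S,\beta)$ with $S$ regular, $\beta$ supported on $S$, and $|\beta|_1\le B$. Let the pilot estimator $\widetilde\beta$ minimize $\mathcal R_n$ over $\Theta$.

The score of covariate $j$ in period $k$ is
$$g_{kj}(\beta)=\frac1N\sum_{i\in I_k}\{r'(X_i^\top\beta)-Y_i\}\widetilde X_{ij}.$$
The index $X_i^\top\beta$ is not truncated. Hence $\mathbb Eg_{kj}(\beta^*)=0$ by (2), as for the conditionally unbiased scores of [8].

Let $\overline g_j(\beta)$ be the average of $|g_{1j}(\beta)|,\dots,|g_{Kj}(\beta)|$, and let $\underline g_j(\beta)$ be the $\lceil K/3\rceil$th smallest of them. Define $(\hat S,\hat\beta)$ as a minimizer of
$$J(S,\beta)=\Big\{\sum_{j\in S}\overline g_j(\beta)^2+s\max_{j\le p}\underline g_j(\beta)^2\Big\}^{1/2}\tag{4}$$
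over $(S,\beta)\in\Theta$ with $|\beta-\widetilde\beta|_2\le\eta s^{-3/2}$. Ties are broken lexicographically, so $\hat\beta\in\mathcal E_K$.

Thus a selected covariate must have a small score on average over all periods. An omitted covariate needs a small score in only a third of them.

## 3. Asymptotic Properties

### 3.1. High dimensional time series

Let $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. random elements, and let $(X_i,Y_i)$ be a fixed measurable function of $(\dots,\varepsilon_{i-1},\varepsilon_i)$. For a real process $V_i$ of this form, let $V_{i,\{0\}}$ be its value when $\varepsilon_0$ is replaced by an independent copy. Following [17], set
$$\delta_{i,\nu}(V)=\|V_i-V_{i,\{0\}}\|_\nu,\qquad\Delta_{m,\nu}(V)=\sum_{i\ge m}\delta_{i,\nu}(V).$$

### 3.2. Assumptions

Fix $q\ge6$, $B\ge1$ and a decay function $\theta$. Let $\mathcal P$ be the class of processes satisfying (2) and the following conditions.

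**Assumption 1.** $|Y_i|\le B$, $|r'|\le B$, $0\le r''\le B$, and $r''$ is $B$-Lipschitz.

**Assumption 2.** The support $S^*$ of $\beta^*$ has at most $s$ elements, and $|\beta^*|_1\le B$.

**Assumption 3.** $\mathbb EX_i=0$, $\max_j\|X_{ij}\|_q\le B$ and $\lambda_{\max}(\mathbb EX_iX_i^\top)\le B$. The matrix $H=\mathbb E\,r''(X_i^\top\beta^*)X_iX_i^\top$ satisfies $\lambda_{\min}(H)\ge1/B$.

**Assumption 4.** $\Delta_{m,q}(X_{\cdot j})\le B\theta(m)$ and $\Delta_{m,q}(Y)\le B\theta(m)$ for all $j$ and all $m\ge0$.

For $q=6$ and geometric $\theta$, this is the setting of Corollary 3.2 in [6]. Define
$$\mathcal M_K(t)=\inf_{\hat\beta\in\mathcal E_K}\sup_{P\in\mathcal P}P(|\hat\beta-\beta^*|_2>t).$$
A rate $t_n$ is *attainable with $K$ periods* if $\mathcal M_K(Ct_n)\to0$ for some constant $C$.

All lower bounds, and the statements that use them, concern logistic regression, $r(z)=\log(1+e^z)$. They assume that $B$ exceeds a constant depending only on $q$ and $\theta$.

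### 3.3. Rate of convergence

For the rest of this section, fix $0<\gamma<1$ and let $\theta(m)=\exp(-m^\gamma)$. For a sufficiently small constant $c_0$, assume
$$p\ge n,\qquad s^2\sqrt{\frac\ell n}+s^{5/2}\frac{\ell^{1/\gamma}}n\le c_0,\qquad1\le K\le\frac{\ell}{\log n}.\tag{5}$$
The critical number of periods is
$$K^*=\ell\,(\ell/n)^{\gamma/(2-2\gamma)}.$$
Under (5) we have $K^*\le\ell n^{-\gamma/2}$, so the permitted range of $K$ extends well beyond $K^*$. We shall use the identity
$$\sqrt{\ell/n}\,(K^*/K)^{(1-\gamma)/\gamma}=K^{1-1/\gamma}\ell^{1/\gamma}/n.\tag{6}$$

**Theorem 3.1.** *Under (5), for every $P\in\mathcal P$, with probability at least $1-C/\log n$ the estimator (4) satisfies*
$$|\hat\beta-\beta^*|_2\le C\sqrt{\frac{s\ell}n}\Big\{1+s^{1/(q-2)}\Big(\frac{K^*}K\Big)^{(1-\gamma)/\gamma}\Big\}.$$

### 3.4. Lower bounds and the number of periods

**Theorem 3.2.** *Assume (5).*

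*(i) With exact time stamps, $\mathcal M_n(c\sqrt{s\ell/n})\ge c$.*

*(ii) With one period, $\mathcal M_1(c\,s^{1/2+1/(q-2)}\ell^{1/\gamma}/n)\ge c$.*

*(iii) For every $K$, with $c$ independent of $K$,*
$$\mathcal M_K\big(c\sqrt{\ell/n}\,(K^*/K)^{(1-\gamma)/(2-\gamma)}\big)\ge c.$$

*(iv) For every fixed $K$ there is $c_K>0$ such that $\mathcal M_K(c_K\ell^{1/\gamma}/n)\ge c_K$.*

The two theorems and (6) give the main conclusions.

**Corollary 3.1.** *Assume (5).*

*(i) For fixed $s$, the i.i.d. rate $\sqrt{\ell/n}$ is attainable with $K$ periods if and only if $K^*=O(K)$.*

*(ii) The minimax rate over $\mathcal E_1$ is (1). For fixed $s$, the same rate is minimax over $\mathcal E_K$ for every fixed $K$.*

**Remark 3.1.** Let $s$ be fixed and $\log p\sim cn^\gamma$ with $c$ small. Then no regularized $M$-estimator is consistent uniformly over $\mathcal P$, and neither is any estimator that uses a bounded number of periods. With about $n^{\gamma/2}$ periods, the error is of the i.i.d. order $n^{-(1-\gamma)/2}$.

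**Remark 3.2.** The covariates used in Theorem 3.2(iii) and (iv) take the values $\pm1$ and have identity covariance. The need for time stamps is therefore not caused by heavy tails, and truncation cannot remove it. Heavy tails enter (1) only through the factor $s^{1/(q-2)}$.

## 4. Polynomial Dependence

Now let $\theta(m)=(m+1)^{-\alpha}$ with $\alpha>0$. Assumption 4 then bounds the dependence adjusted norms $\|\cdot\|_{q,\alpha}$ of [6]. Fix $s$, and let $p\asymp n^b$ for a fixed $0<b<q\alpha$. Put
$$\chi=q\Big(\alpha+\frac12\Big),\qquad\mu_1=\frac{b+1}{\chi+1},\qquad\mu_2=\frac b\chi,\qquad\mu_3=0.$$

**Theorem 4.1.** *Let $K\in\{1,2,3\}$, and let $\mu$ be fixed.*

*(i) With exact time stamps, $\mathcal M_n(c\sqrt{\log n/n})\ge c$.*

*(ii) If $\mu_K<\mu<1$, then with probability tending to one, uniformly over $\mathcal P$, the estimator (4) satisfies*
$$|\hat\beta-\beta^*|_2\le C\big(\sqrt{\log n/n}+n^{\mu-1}\big).$$

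*(iii) If $1/2<\mu<\mu_K$, then $\mathcal M_K(cn^{\mu-1})\ge c$.*

So the minimax rate over $\mathcal E_K$ is the i.i.d. rate when $\mu_K<1/2$, and is $n^{\mu_K-1+o(1)}$ when $\mu_K>1/2$.

**Corollary 4.1.** *The smallest number of periods with which the i.i.d. rate is attainable is one if $b<(\chi-1)/2$, two if $(\chi-1)/2<b<\chi/2$, and three if $b>\chi/2$.*

The second case is compatible with $b<q\alpha$ exactly when $\alpha>1/2-1/q$, and the third exactly when $\alpha>1/2$.

**Remark 4.1.** The exponents have a simple interpretation. A burst of length $m$ at a given place can have probability about $m^{-\chi}$. One period is deceived by a burst at any of $n/m$ places in any of $p$ covariates, which gives $m=n^{\mu_1}$. Two periods are deceived by a burst across their common boundary, which gives $m=n^{\mu_2}$. Three periods require two separate bursts or one spanning a whole period, and both are too rare.

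**Remark 4.2.** Theorem 4.1 makes Remark 3.6 of [6] precise in this range of dimensions. Every regularized $M$-estimator misses the i.i.d. rate by a power of $n$ once $b>(\chi-1)/2$. The loss disappears when observations are dated as early, middle or late.

## 5. Discussion

The number of periods needed is at most three under the polynomial conditions of Section 4. It can be a power of $n$ under stretched exponential decay, because that weaker dependence admits far more covariates.

Several questions are not settled here. For $1\ll K\ll K^*$, the exponents of $K^*/K$ in Theorems 3.1 and 3.2(iii) differ. The threshold is therefore sharp, but the rate below it is known only for bounded $K$. The thresholds are proved for fixed $s$, and Corollary 4.1 omits the two boundary values of $b$. We assume a bounded response. Finally, (4) involves a search over supports, and we do not know a convex procedure with the same guarantees.

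## Appendix A: Concentration Inequalities for Period Averages

We use the dyadic finite-memory approximation of [10, 18]. For a process $V$ as in Section 3.1, let
$$V_i^{(m)}=\mathbb E(V_i\mid\varepsilon_{i-m+1},\dots,\varepsilon_i),\qquad V_i^{(0)}=\mathbb EV_i,\qquad V_i^{(\infty)}=V_i.$$
For fixed $v$, the variables $V_i^{(v+1)}-V_i^{(v)}$ are reverse martingale differences in $i$, with $\mathcal L^\nu$ norm at most $\delta_{v,\nu}(V)$. Apply Burkholder's inequality and sum over $v$. For $\nu\ge2$, $|a_i|\le1$ and $0\le m<m'\le\infty$, this gives
$$\Big\|\sum_{i\in I}a_i\big(V_i^{(m')}-V_i^{(m)}\big)\Big\|_\nu\le C_\nu|I|^{1/2}\Delta_{m,\nu}(V).\tag{7}$$

Suppose the $i$th term of a sum depends only on $\varepsilon_{i-m+1},\dots,\varepsilon_i$, and the sum is cut into blocks of length $m$. Then the odd block sums are independent, and so are the even ones. We refer to this as *blocking*. Write $\Gamma_k=\sum_{i\in I_k}(V_i-\mathbb EV_i)$.

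**Lemma A.1.** *Suppose $|V_i|\le y$ and $\Delta_{v,2}(V)\le C_0e^{-v^\gamma}$ for all $v$. Let $m$ be a power of two, $I$ an interval, $|a_i|\le1$ and $x>0$. With probability at least $1-2e^{-x}$,*
$$\Big|\sum_{i\in I}a_i\big(V_i^{(m)}-\mathbb EV_i\big)\Big|\le C\big(\sqrt{|I|x}+ym^{1-\gamma}x\big).$$

**Proof.** For $d=1,2,4,\dots,m$, blocking writes $\sum_{i\in I}a_i(V_i^{(d)}-V_i^{(\lfloor d/2\rfloor)})$ as $Z_{d,1}+Z_{d,2}$. Each $Z_{d,o}$ is a sum of independent centered terms bounded by $2yd$. By (7), its variance is at most $C|I|e^{-d^\gamma}$. Hence
$$\log\mathbb Ee^{tZ_{d,o}}\le Ct^2|I|\exp(-d^\gamma+2|t|yd).$$
Let $w_d=c_1\{e^{-d^\gamma/4}+(d/m)^{1-\gamma}\}$, with $c_1=c_1(\gamma)$ chosen so that $2\sum_dw_d\le1$. If $|t|\le c_1/(8ym^{1-\gamma})$, then $2|t|yd/w_d\le d^\gamma/4$. Hölder's inequality gives
$$\log\mathbb Ee^{t\sum_{d,o}Z_{d,o}}\le\sum_{d,o}w_d\log\mathbb Ee^{tZ_{d,o}/w_d}\le Ct^2|I|\sum_de^{-d^\gamma/2}\le Ct^2|I|.$$
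Chernoff's bound completes the proof. □

For $K=1$ the next lemma is a Bernstein inequality of the type proved in [13]. Part (ii) quantifies the gain from using several periods.

**Lemma A.2.** *Let $V$ be as in Lemma A.1, and assume (5). With probability at least $1-Cp^{-4}$, both of the following hold:*

*(i) $n^{-1}\sum_k|\Gamma_k|\le C(\sqrt{\ell/n}+y\ell^{1/\gamma}/n)$;*

*(ii) at least $K/3$ periods satisfy $|\Gamma_k|/N\le C(\sqrt{\ell/n}+yK^{1-1/\gamma}\ell^{1/\gamma}/n)$.*

**Proof.** Let $A>24$ be a large constant. Let $m_1$ and $m_2$ be the least powers of two with $m_1^\gamma\ge A\ell/K$ and $m_2^\gamma\ge A\ell$. Then $m_1^\gamma\ge A\log n$. Also $m_1\le2(A\ell)^{1/\gamma}/K\le N$ if $c_0$ is small.

For each power of two $m\ge m_1$, cut $\{1,\dots,n\}$ into intervals of length $m$, the last possibly shorter. Call an interval *bad* if it contains an $i$ with $|V_i^{(2m)}-V_i^{(m)}|>e^{-m^\gamma/4}$. By Chebyshev's inequality, this has probability at most
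$$Cne^{-3m^\gamma/2}\le e^{-m^\gamma}/n.$$
These events are independent within each residue class of interval indices modulo 3. A union bound over subsets shows that the probability of more than $24\ell m^{-\gamma}$ bad intervals is at most
$$3\exp\{-m^\gamma(\lfloor8\ell m^{-\gamma}\rfloor+1)\}\le3p^{-4}e^{-m^\gamma/2}.$$
After summing over $m$, we may assume that there are at most $24\ell m^{-\gamma}$ bad intervals at every scale. In particular, there are none when $m^\gamma>24\ell$.

It follows that $|V_i-V_i^{(m_2)}|\le C/n$ for all $1\le i\le n$. Apply Lemma A.1 with $m=m_2$ and $x=5\ell$ to each of the $2^K\le p$ sign sequences that are constant on periods. This proves (i).

The number of periods that meet a bad interval is at most
$$\sum_{m\ge m_1,\ m^\gamma\le24\ell}24\ell m^{-\gamma}\Big(2+\frac mN\Big)\le\frac{CK}A+\frac{CK\ell^{1/\gamma}}n\le\frac K3,$$
where the sum runs over powers of two. In every other period, $|V_i-V_i^{(m_1)}|\le C/n$.

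Apply Lemma A.1 in each period with $m=m_1$ and $x=40\ell/K$. Since $m_1\le N$, the sums over periods of equal parity are independent. The probability that the bound fails in more than $K/3$ periods is therefore at most $2^K(2e^{-x})^{K/6}\le p^{-4}$. At least $K/3$ periods remain, and in them
$$|\Gamma_k|/N\le C\big(\sqrt{\ell/n}+ym_1^{1-\gamma}\ell/n\big).$$
This is (ii). □

**Lemma A.3.** *Suppose $|V_i|\le C_0$ and $\Delta_{m,q}(V)\le C_0(m+1)^{-\alpha}$ for all $m$, where $C_0\ge1$. There is $C_1$ such that, for $K\in\{1,2,3\}$ and $C_1\sqrt{n\log n}\le x\le n$,*
$$\mathbb P\big(\min_k|\Gamma_k|>2x\big)\le C(\log n)^C\{n^{-q\alpha}+\omega_K(x)\},$$
*where $\omega_1(x)=nx^{-\chi-1}$, $\omega_2(x)=x^{-\chi}$ and $\omega_3(x)=0$.*

**Proof.** We first show that, for each $k$,
$$\mathbb P(|\Gamma_k|>x)\le C(\log n)^C(n^{-q\alpha}+nx^{-\chi-1}).\tag{8}$$
Take powers of two $m_0\asymp n^{1/4}$ and $\bar m\in(n,2n]$, and write
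$$V-\mathbb EV=(V^{(m_0)}-\mathbb EV)+\sum_{m=m_0,2m_0,\dots,\bar m/2}(V^{(2m)}-V^{(m)})+(V-V^{(\bar m)}).$$
The sum of the first part exceeds $x/3$ in absolute value with probability $O(n^{-q\alpha})$, by blocking, (7) and Bernstein's inequality, provided $C_1$ is large. The same holds for the last part by (7) and Markov's inequality.

Give each middle part the threshold $x'=cx/\log n$. Its $O(n/m)$ block sums $Z_u$ satisfy
$$|Z_u|\le Cm,\qquad\sum_u\mathbb EZ_u^2\le Cn^{1-\alpha/2},\qquad\mathbb E|Z_u|^q\le Cm^{q/2-q\alpha}.$$
If $m\le x/(\log n)^3$, Bernstein's inequality gives a probability at most $Ce^{-c\log^2n}$. For larger $m$ use the Fuk–Nagaev inequality [14], which states that for independent centered variables
$$\mathbb P\Big(\Big|\sum Z_u\Big|>t\Big)\le C_qt^{-q}\sum\mathbb E|Z_u|^q+2\exp\Big(-\frac{c_qt^2}{\sum\mathbb EZ_u^2}\Big).$$
The exponential term is smaller than any power of $1/n$. The other term is at most $C(\log n)^qnm^{q/2-q\alpha-1}x^{-q}$. It is largest at an endpoint of $[x/(\log n)^3,n]$, which proves (8) and the case $K=1$.

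For $K\in\{2,3\}$, let $\Gamma'=\mathbb E(\Gamma_K\mid\varepsilon_t,\ t>N)$. This is independent of $\Gamma_1$, and
$$\Gamma_K-\Gamma'=\sum_{i\in I_K}\big(V_i-V_i^{(i-N)}\big).$$
Put $m=\lfloor x/(8C_0)\rfloor$ if $K=2$, and $m=N$ if $K=3$. The terms with $i\le N+m$ contribute at most $x/4$. The others sum to
$$\sum_{t\le N}\ \sum_{i\in I_K,\ i>N+m}\big(V_i^{(i-t+1)}-V_i^{(i-t)}\big),$$
a sum of reverse martingale differences in $t$. Let $d_v=\delta_{v,q}(V)+\dots+\delta_{v+n,q}(V)$. By Burkholder's inequality, the squared $\mathcal L^q$ norm of this sum is at most
$$C\sum_{v>m}d_v^2\le C\sum_{m<v\le n}v^{-2\alpha}+Cn\Delta_{n,q}(V)^2\le C(\log n)(m^{1-2\alpha}+n^{1-2\alpha}).$$
Therefore $\mathbb P(|\Gamma_K-\Gamma'|>x/2)\le C(\log n)^C\{n^{-q\alpha}+\omega_K(x)\}$. By independence,
$$\mathbb P(|\Gamma_1|\wedge|\Gamma_K|>2x)\le\mathbb P(|\Gamma_1|>x)\,\mathbb P(|\Gamma_K|>x)+2\,\mathbb P(|\Gamma_K-\Gamma'|>x/2).$$
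By (8), the product is at most $C(\log n)^C(n^{-2q\alpha}+n^{1-\chi})$. Since $\chi-1>q\alpha$, the lemma follows. □

## Appendix B: Proofs of the Upper Bounds

Write $e_i=r'(X_i^\top\beta^*)-Y_i$, $r_i''=r''(X_i^\top\beta^*)$ and $H^k=N^{-1}\sum_{i\in I_k}r''_i\widetilde X_i\widetilde X_i^\top$.

**Lemma B.1.** *Let $\eta=\eta(B,q)$ be sufficiently small. Suppose that $S^*$ is regular and*
$$\max_j\Big|\frac1n\sum_ie_i\mathcal T_{\tau'}(X_{ij})\Big|\le\frac{\eta^2}{s^2},\qquad\max_{j,l}\frac1K\sum_k|H^k_{jl}-\mathbb EH^k_{jl}|\le\frac\eta s.\tag{9}$$
*Then $|\hat\beta-\beta^*|_2\le CJ(S^*,\beta^*)$.*

**Proof.** In this proof $C$ does not depend on $\eta$. With $M=|X_{ij}|\vee|X_{il}|$, we have
$$|\mathbb EH^k_{jl}-H_{jl}|\le B\,\mathbb EM^2\mathbf 1\{M>\tau\}\le C\tau^{2-q}=C\eta/s.$$
Hence
$$\max_{j,l}K^{-1}\sum_k|H^k_{jl}-H_{jl}|\le C\eta/s.\tag{10}$$
Let $T=S\cup S^*$ with $S$ regular, and let $v$ be supported on $T$. By (3), for $t\in\{\tau,\tau'\}$,
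$$\frac1n\sum_i|X_{iT}|_2^3\le Cs^{3/2},\qquad\frac1n\sum_i|(X_i-\mathcal T_t(X_i))^\top v|\le C\sqrt s\,t^{1-q}|v|_2.\tag{11}$$
Since $|\widetilde X_{iT}|_2\le\sqrt{2s}\,\tau$, it follows that
$$\frac1n\sum_i|\widetilde X_{iT}|_2\,|(X_i-\widetilde X_i)^\top v|\le C\eta|v|_2.\tag{12}$$

*The pilot estimator.* By (9) and (11), $|v^\top\nabla\mathcal R_n(\beta^*)|\le C\eta^2s^{-3/2}|v|_2$. By (10), (12) and the inequality $a^2\ge\tilde a^2-2|\tilde a||a-\tilde a|$,
$$v^\top\nabla^2\mathcal R_n(\beta^*)v\ge(1/B-C\eta)|v|_2^2.$$
Taylor's formula and (11) now give
$$\mathcal R_n(\beta^*+v)-\mathcal R_n(\beta^*)\ge-C\eta^2s^{-3/2}|v|_2+\Big(\frac1{2B}-C\eta\Big)|v|_2^2-Cs^{3/2}|v|_2^3.$$
For small $\eta$ this is positive when $|v|_2=\eta s^{-3/2}$. As $\mathcal R_n$ is convex and $\mathcal R_n(\widetilde\beta)\le\mathcal R_n(\beta^*)$, we obtain $|\widetilde\beta-\beta^*|_2\le\eta s^{-3/2}$.

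*The final estimator.* The pair $(S^*,\beta^*)$ is thus feasible in (4), so $J(\hat S,\hat\beta)\le J(S^*,\beta^*)$. Take $v=\hat\beta-\beta^*$ and $T=\hat S\cup S^*$. Then $|v|_2\le2\eta s^{-3/2}$. Define
$$d_j=K^{-1}\sum_k\big|g_{kj}(\hat\beta)-g_{kj}(\beta^*)-(Hv)_j\big|.$$
Expanding $r'$ and using (10),
$$d_j\le\frac{C\eta}s|v|_1+\frac Bn\sum_i|\widetilde X_{ij}|\big\{|(X_i-\widetilde X_i)^\top v|+(X_i^\top v)^2\big\}.$$
By (11) and (12), $|d_T|_2\le C\eta|v|_2+Cs^{3/2}|v|_2^2\le C\eta|v|_2$.

For $j\in\hat S$, average over $\lceil K/3\rceil$ periods in which $|g_{kj}(\beta^*)|\le\underline g_j(\beta^*)$. This gives
$$|(Hv)_j|\le\underline g_j(\beta^*)+3\overline g_j(\hat\beta)+3d_j.$$
For $j\in S^*$ the same holds with $\hat\beta$ and $\beta^*$ exchanged. Therefore
$$|v|_2/B\le|(Hv)_T|_2\le CJ(S^*,\beta^*)+C\eta|v|_2,$$
and the last term can be absorbed on the left. □

From now on $\eta$ is fixed. Since $|\beta^*|_1\le B$, the bounded processes $e_i$ and $r_i''$ have $\Delta_{m,q}\le C\theta(m)$. By Hölder's inequality and $q\ge6$, the processes
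$$e_i\mathcal T_t(X_{ij}),\qquad r''_i\widetilde X_{ij}\widetilde X_{il},\qquad|X_{ij}|^3,\qquad(|X_{ij}|-t)_+$$
have $\Delta_{m,2}\le C\theta(m)$, uniformly in the truncation levels. The first has mean zero by (2). The means of the last two are at most $B^3$ and $B^qt^{1-q}$. Thus (7) and Chebyshev's inequality give
$$\mathbb P(S^*\text{ is not regular})\le\frac{Cs^4}n,\qquad\mathbb P\Big(\sum_{j\in S^*}\overline g_j(\beta^*)^2>\frac{s\ell}n\Big)\le\frac{CK}\ell.\tag{13}$$

**Proof of Theorem 3.1.** By (5), both probabilities in (13) are $O(1/\log n)$. Apply Lemma A.2(i) to $e_i\mathcal T_{\tau'}(X_{ij})$ and to $r_i''\widetilde X_{ij}\widetilde X_{il}$. Since $\tau'\vee\tau^2\le C\sqrt s$, condition (5) and a union bound show that (9) holds with probability $1-O(p^{-2})$.

Lemma A.2(ii), applied to $e_i\widetilde X_{ij}$, gives with probability $1-O(p^{-3})$
$$\max_j\underline g_j(\beta^*)\le C\big(\sqrt{\ell/n}+\tau K^{1-1/\gamma}\ell^{1/\gamma}/n\big).$$
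Lemma B.1 and (6) complete the proof. □

**Proof of Theorem 4.1(ii).** Now $s,\tau,\tau'$ are constants, and the probabilities in (13) tend to zero. The processes $e_i\widetilde X_{ij}$ and $e_i\mathcal T_{\tau'}(X_{ij})$ satisfy the hypotheses of Lemma A.3. With one period and $x=cn$, that lemma shows that the first condition in (9) fails with probability at most $Cp(\log n)^Cn^{-q\alpha}=o(1)$.

For the second condition, take $m=\lceil n^{b'}\rceil$ with $b/(q\alpha)<b'<1$. Replace each of the $p+1$ bounded processes $r_i''$, $\widetilde X_{ij}$ by its approximation $V^{(m)}$. The largest of the errors $N^{-1}\sum_{i\in I_k}|V_i-V_i^{(m)}|$ has $\mathcal L^q$ norm $O(p^{1/q}m^{-\alpha})=o(1)$. Products of the approximations are bounded and depend on $m$ innovations. By blocking and Hoeffding's inequality, the period average of such a product deviates from its mean by a given constant with probability at most $Ce^{-cn/m}$. A union bound over $j,l,k$ gives (9) with probability tending to one.

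Finally, $\underline g_j$ is the minimum over periods when $K\le3$. Apply Lemma A.3 to $e_i\widetilde X_{ij}$ with $x=C_1\sqrt{n\log n}\vee n^\mu$. Since $b<q\alpha$ and $\mu>\mu_K$, the union bound over $j$ tends to zero. Hence $\max_j\underline g_j(\beta^*)\le2x/N$ with probability tending to one, and Lemma B.1 applies. □

## Appendix C: Proofs of the Lower Bounds

**Proof of Theorems 3.2(i) and 4.1(i).** This is the standard argument for i.i.d. data. Let $X_i$ be uniform on $\{\pm1\}^p$. For $p\ge4s$ there are at least $\exp\{cs\log(p/s)\}$ binary vectors with $s$ ones and pairwise Hamming distance at least $s/2$ [12, Lemma 4.10]. Multiply them by $\kappa=c_1\sqrt{\ell/n}$.

The resulting logistic models lie in $\mathcal P$ because $s\kappa\le1$. Their parameters are $\kappa\sqrt{s/2}$ apart, and their pairwise Kullback–Leibler divergences are at most $ns\kappa^2/4$. Since $\log(p/s)\asymp\ell$, Fano's inequality gives the claim for small $c_1$. □

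The remaining proofs share two observations.

First, let $P^\circ$ be the law of the sample after independent uniform permutations within the periods. An estimator in $\mathcal E_K$ has the same law under $P$ and $P^\circ$. Suppose $P_0\in\mathcal P$ has $\beta^*=0$, and $P_1,\dots,P_G\in\mathcal P$ have $|\beta^*|_2>2t$. Considering the event $\{|\hat\beta|_2>t\}$ shows that
$$\mathcal M_K(t)\ge\tfrac12\operatorname{overlap}\Big(P_0^\circ,\ G^{-1}\sum_gP_g^\circ\Big),\tag{14}$$
where the overlap of two laws is the largest mass of a measure dominated by both.

Second, we always take $Y_i$ i.i.d. Bernoulli$(1/2)$ and $X_i=(2Y_i-1)U_i$, with the process $U$ independent of $Y$. If the density or mass function $h$ of $U_i$ satisfies $h(u)=e^{\beta^\top u}h(-u)$, then Bayes' formula gives the logistic model (2) with $\beta^*=\beta$. Moreover $\mathbb EX_i=0$ and $\mathbb EX_iX_i^\top=\mathbb EU_iU_i^\top$, and $X$ and $U$ have the same dependence measures at positive lags. At lag zero these measures are at most $2\|U_{ij}\|_q$.

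All random variables drawn at time $i$ are part of $\varepsilon_i$. In each construction $|X_i^\top\beta^*|\le2$, so the condition on $H$ follows from a lower bound on $\mathbb EU_iU_i^\top$.

**Proof of Theorem 3.2(ii).** Put
$$\tau_0=s^{1/(q-2)},\qquad\pi=\tau_0^{-q}=\frac1{s\tau_0^2},\qquad m=\frac12\Big(\frac\ell{2q}\Big)^{1/\gamma},\qquad\kappa=\frac mn.$$
By (5), $\kappa\le\pi/4$. Form $G=\lfloor p/s\rfloor$ groups of $s$ coordinates, and let any leftover coordinates be independent fair signs. For $j$ in group $g$, let
$$U_{ij}=\tau_0W_{ig}+Z_{ij},$$
where the $Z_{ij}$ are independent fair signs minus their group average. By default the $W_{ig}$ are independent, equal to $\pm1$ with probability $\pi/2$ each, and zero otherwise.

*Alternatives.* Under $P_g$, the variable $W_{ig}$ is forced to equal $1$ with probability $\kappa$, independently over $i$. The sum of $U_{ij}$ over the group is $s\tau_0W_{ig}$. So (2) holds with $\beta^*_j=\omega/(s\tau_0)$ on group $g$ and zero elsewhere, where
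$$\omega=\log\Big\{1+\frac{2\kappa}{(1-\kappa)\pi}\Big\}\in[\kappa/\pi,\ \log3].$$
Thus $|\beta^*|_2\ge\sqrt s\,\tau_0\kappa$ and $|\beta^*|_1\le\log3$.

*Null.* Under $P_0$, each time $t$ carries a trigger with probability $1/n$. A trigger has a uniformly chosen group $g$, a fair sign, and a variable $D_t\sim\mathrm{Bin}(n,\kappa)$. It sets $W_{ig}$ equal to its sign for $t\le i<t+(D_t\wedge\lfloor2m\rfloor)$. In case of conflict the most recent trigger prevails. The law of $U_i$ is invariant under a sign change of any group, so $\beta^*=0$.

*Assumptions.* Under every hypothesis $\pi\le\mathbb P(W_{ig}\ne0)\le2\pi$. Hence $\|U_{ij}\|_q\le4$, and the eigenvalues of $\mathbb EU_iU_i^\top$ lie in $[1,2]$. The alternatives are i.i.d. Under $P_0$ we have $\delta_{v,q}=0$ for $v\ge2m$, while for $1\le v<2m$,
$$\delta_{v,q}\le2\tau_0\{2/(nG)\}^{1/q}\le Cp^{-1/q}=C\theta(2m)^2.$$
Here we used $s\tau_0^q\le s^{5/2}\le n$. Since $m\theta(2m)$ is bounded, Assumption 4 holds.

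*Overlap.* With $P_0$-probability at least $c$, there is exactly one trigger in $(-n,n]$, it lies in $[1,n/2]$, and its sign is positive. Condition on this event and on its group $g$. On $\{D_t\le2m\}$, the shuffled sample has $W_{ig}$ forced to $1$ at $D_t$ uniformly chosen positions. This is exactly $P_g$ restricted to the event that at most $2m$ positions are forced. That event has probability at least $1/2$ by Markov's inequality. Now apply (14). □

**Proof of Theorem 3.2(iii) and (iv).** If $K\ge K^*$, both claims follow from (i) and (6). Assume $K<K^*$, so that $K\log(n+1)=o(\ell)$.

*Construction.* The parameters are an integer $m\le N$, a level $\kappa\le1/4$ and a probability $\varrho$. Put $w=\theta(m)^{2q}$. At each time $i$ draw independently:

- a sign $M_i$ with mean $\kappa$;
- a trigger, with probability $\varrho$;
- i.i.d. variables $\sigma_{i1},\dots,\sigma_{ip}$, equal to $\pm1$ with probability $w/2$ each and zero otherwise.

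If $M_i=1$ and $(i-m,i]$ contains a trigger, give observation $i$ the *label* $L_i$, the time of the latest such trigger. Otherwise it is unlabelled.

Under $P_0$, set $U_{ij}=\sigma_{L_ij}$ when $i$ is labelled and $\sigma_{L_ij}\ne0$. In all other cases $U_{ij}$ is a fresh fair sign. Under $P_j$, use the same construction but replace column $j$ by $(M_i)$.

Given $M_i$ and the triggers, the coordinates of $U_i$ that have not been replaced are independent fair signs. So $\mathbb EU_iU_i^\top$ is the identity and (2) holds. Under $P_0$ we have $\beta^*=0$. Under $P_j$ the only nonzero coefficient is $\beta_j^*=\log\{(1+\kappa)/(1-\kappa)\}>2\kappa$.

Replacing $\varepsilon_0$ cannot change $U_{vl}$ for $v\ge m$. For $1\le v<m$ it can do so only if one of $m+1$ variables $\sigma_{tl}$, including the resampled one, is nonzero. Hence $\Delta_{v,q}\le Cm^2\theta(m)^2\le C\theta(m)$ for $v\ge1$, and all these laws belong to $\mathcal P$.

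*Likelihood ratio.* Attach the labels to the observations before shuffling. This can only decrease the overlap. The shuffled label array $L$ has the same law under every hypothesis. Given $L$, the columns of $U$ are independent. Under $P_0$ they have a common mass function $h_0(\cdot\mid L)>0$. Under $P_j$ only column $j$ changes, to a mass function $h_1(\cdot\mid L)$.

Let $\Lambda_j$ be $h_1/h_0$ evaluated at column $j$. The likelihood ratio of the mixture is $p^{-1}\sum_j\Lambda_j$. We use a truncated second moment, as in [7]. Under $P_0$ and given $L$, the variable
$$p^{-1}\sum_j\Lambda_j\mathbf 1\{\Lambda_j\le\sqrt p\}$$
has mean $P_1(\Lambda_1\le\sqrt p\mid L)\le1$ and variance at most $p^{-1/2}$. Therefore the overlap in (14) is at least
$$P_1(\log\Lambda_1\le\ell/2)-p^{-1/4}.\tag{15}$$

Let $D$ be the number of triggers in $(1-m,n]$. Let $n_k$ be the number of unlabelled observations in period $k$, and let $R_k$ be the sum of $M_i$ over them. Under $P_1$ the first column equals $1$ at all labelled positions. It is exchangeable over the unlabelled positions of each period. Consequently, at this column,
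$$h_1\le\prod_k\binom{n_k}{(n_k+R_k)/2}^{-1},\qquad h_0\ge(w/2)^D\prod_k2^{-n_k}.$$
The standard entropy bound for binomial coefficients gives $2^{-a}\binom a{(a+R)/2}\ge(a+1)^{-1}e^{-R^2/a}$.

Every observation with $M_i=-1$ is unlabelled, and $N\ge n^{1-\gamma}$. By Hoeffding's inequality, $\min_kn_k\ge N/4$ with probability tending to one. On that event,
$$\log\Lambda_1\le3qDm^\gamma+K\log(n+1)+\frac4N\sum_kR_k^2.\tag{16}$$

*Parameters for (iii).* Take $m=\lceil N^{1/(2-\gamma)}\rceil$ and $\kappa=c_1\ell/(Km)$. Since $\ell\le n^\gamma$ and $\gamma(2-\gamma)<1$, we have $\kappa\to0$. Choose $\varrho$ so that
$$1-(1-\varrho)^m=2\kappa/(1+\kappa).$$
Then $m\varrho\le3\kappa$, and each observation is labelled with probability exactly $\kappa$. Thus
$$R_k=\sum_{i\in I_k}\big(M_i-\mathbf 1\{i\text{ is labelled}\}\big)$$
has mean zero. Indicators at distance $m$ or more are independent, so $\mathbb ER_k^2\le2N+4Nm\kappa$. It follows that
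$$\frac1N\sum_k\mathbb ER_k^2\le2K+4c_1\ell,\qquad m^\gamma\,\mathbb ED\le6n\kappa m^{\gamma-1}\le6c_1\ell.$$
For small $c_1$, (16) and Markov's inequality show that (15) is at least $1/2$. Since $\kappa\asymp\sqrt{\ell/n}\,(K^*/K)^{(1-\gamma)/(2-\gamma)}$, claim (iii) follows from (14).

*Parameters for (iv).* Take $m=\lfloor(c_1\ell/K)^{1/\gamma}\rfloor$, $\varrho=1/n$ and $\kappa=m/(2N-m)$. Then $N\kappa=m(1+\kappa)/2$. With probability at least $c_K$, there is exactly one trigger in the first half of each period and no other trigger in $(1-m,n]$.

Given such trigger times, $D=K$, and each $R_k$ has mean zero and variance at most $N$. For small $c_1$, the right side of (16) is at most $\ell/2$ with conditional probability tending to one. As $\kappa\asymp\ell^{1/\gamma}/n$ for fixed $K$, (14) and (15) prove (iv). □

**Proof of Theorem 4.1(iii).** Here $K\in\{1,2\}$. To reach the exponent $\chi$ we switch bursts on smoothly, using Gaussian moving averages.

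Let $m=\lfloor n^\mu\rfloor$ and $\kappa=m/(n+m)$. Define the zone $Z=\{1,\dots,n\}$ if $K=1$, and $Z=(N-6m,N+6m]$ if $K=2$. For a small constant $c_1$, put
$$Q=\frac{c_1m}{|Z|p}.$$
Then $\log(1/Q)=O(\log n)$. Also $nQ/m\to0$; for $K=2$ this uses $b>\chi/2>1$. Because $\mu<\mu_K$,
$$m^\chi(\log n)^qQ\to0.\tag{17}$$

*Construction.* For i.i.d. standard normal variables $\xi_t$, let
$$G_t=m^{-1/2}\sum_{0\le v<m}\xi_{t-v},\qquad G_t^*=\max_{0\le v<m}G_{t-v},$$
and choose $u$ with $\mathbb P(G_t^*>u)=Q$. Define
$$a_t=1\wedge\sqrt{\log n}\,(G^*_t-u)_+,\qquad f_t=\frac{a_t}{2\max\{1,\ m^{-1}\sum_{|t'-t|\le4m}a_{t'}\}}.$$
Let $f_t^-$ be the same function of $(-\xi_t)$, and put
$$F_i=f_{i-4m}+f_{i-12m}-f^-_{i-4m}-f^-_{i-12m}.$$
The variable $F_i\in[-1,1]$ is symmetric and depends only on $\xi_{i-18m},\dots,\xi_i$. It is nonzero with probability at most $4Q$. Take independent copies $(F_{ij})_i$, $1\le j\le p$.

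For $|z|\le1$, let $\Pi_z$ be the law on $[-1,1]$ with density
$$\tfrac12\{1+z\kappa^{-1}\tanh(\kappa x/2)\}.$$
This density is affine in $z$ and at least $1/4$. Let $M_i$ be i.i.d. Bernoulli$(\kappa)$. Under $P_0$, draw $U_{ij}$ from $\Pi_{(1-M_i)F_{ij}}$ by the quantile transform of a fresh uniform variable. Under $P_j$, change only column $j$, drawing it from $\Pi_{M_i}$.

By the symmetry of $F$, the unchanged coordinates of $U_i$ are independent and uniform given $M_i$. Hence $\mathbb EU_iU_i^\top$ is one third of the identity, and $\beta^*=0$ under $P_0$. Under $P_j$ the law of $U_{ij}$ is $\Pi_\kappa$, so (2) holds with the single nonzero coefficient $\beta_j^*=\kappa$.

*Dependence.* The variable $F_i$ is Lipschitz in each $\xi_t$ with constant $C\sqrt{\log n/m}$. The quantiles of $\Pi_z$ are uniformly Lipschitz in $z$. Both $F_v$ and its coupled version vanish outside an event $E$ of probability at most $8Q$. Gaussian tails give $\|(\xi_0-\xi_0')\mathbf 1_E\|_q\le C\sqrt{\log n}\,Q^{1/q}$. Thus, for $1\le v\le18m$,
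$$\Delta_{v,q}(U_{\cdot j})\le C\sqrt m\,(\log n)\,Q^{1/q}=o(m^{-\alpha})$$
by (17). For larger $v$ it is zero. All the laws therefore belong to $\mathcal P$.

*A burst of exact mass.* Let $\mathcal G_j$ be the event that $(F_{ij})_{1\le i\le n}$ vanishes outside $Z$, takes values in $[0,1/2]$, and sums to $m/K$ over each period. We claim that $\mathbb P(\mathcal G_j)\ge c/p$.

For $0\le t_0\le n-14m$, consider three events:

- $E_1$: $G^*_{t_0}>u+(\log n)^{-1/2}$;
- $E_2$: $G_t\le u$ for all $t\in(-n,n]\setminus(t_0-2m,t_0+m]$;
- $E_3$: $G_t\ge-u$ for all $t\in(-n,n]$.

The event $E_1$ is the translate of $\{G^*_{t_0}>u\}$ obtained by adding $(m\log n)^{-1/2}$ to each of $2m-1$ Gaussian coordinates. With $\Phi$ the normal distribution function, the Neyman–Pearson lemma gives
$$\mathbb P(E_1)\ge\Phi\big(\Phi^{-1}(Q)-\sqrt{2/\log n}\big)\ge cQ,$$
since $|\Phi^{-1}(Q)|=O(\sqrt{\log n})$.

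Both $E_2^c$ and $E_3^c$ have probability $O(nQ/m)=o(1)$. The event $E_2$ is independent of $E_1$. The events $E_1$ and $E_3$ are increasing in $(\xi_t)$, so they are positively correlated by Harris' inequality. Hence $\mathbb P(E_1\cap E_2\cap E_3)\ge cQ$.

On this intersection $f^-$ does not contribute to $F_1,\dots,F_n$. In the relevant range, $a_t$ vanishes outside $(t_0-2m,t_0+2m)$ and equals one at least $m$ times. So $f$ has total mass exactly $m/2$ there. Therefore $(F_i)_{1\le i\le n}$ consists of two bumps of mass $m/2$ and height at most $1/2$, supported in
$$(t_0+2m,\ t_0+6m)\quad\text{and}\quad(t_0+10m,\ t_0+14m).$$
For $K=2$, take $t_0=N-8m$. For $K=1$, take the union over the multiples $t_0$ of $4m$ in $[0,n-14m]$; these events are disjoint. In both cases the claim follows.

*Overlap.* Let $\mathcal C$ be the set of $1\le i\le n$ at which $F_{il}\ne0$ for some $l\ne j$. Put
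$$\mathcal D_j=\{\mathcal C\cap Z=\emptyset,\ |\mathcal C|\le N/2\}.$$
We have $\mathbb P(\mathcal C\cap Z\ne\emptyset)\le CpQ|Z|/m=Cc_1$ and $\mathbb E|\mathcal C|\le4npQ\le4c_1n$. Thus $\mathbb P(\mathcal D_j)\ge1/2$ for small $c_1$. The events $\mathcal G_j$ and $\mathcal D_j$ are independent, and the events $\mathcal G_j\cap\mathcal D_j$ are disjoint for different $j$.

Condition on values of $(F_{\cdot l})_{l\ne j}$ in $\mathcal D_j$ and on $(M_i)_{i\in\mathcal C}$. These variables have the same law under $P_0$ and $P_j$. Under $P_0$, also condition on a value of $F_{\cdot j}$ in $\mathcal G_j$.

The observations with $i\in\mathcal C$ and $M_i=0$ then have the same law under both hypotheses, because their $j$th coordinate is uniform under both. In every other observation, the coordinates $l\ne j$ are uniform, and the $j$th is a mixture of $\Pi_0$ and $\Pi_1$. Let $T_k$ be the number of draws from $\Pi_1$ in period $k$. Given $(T_k)$, the shuffled sample has the same law under both hypotheses. It remains to compare the laws of the $T_k$, which are independent over $k$.

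Under $P_0$, $T_k$ is a sum of independent Bernoulli variables with parameters $(1-\kappa)F_{ij}\le1/2$. Its mean is $(1-\kappa)m/K=N\kappa$ and its variance is of order $m$. So it lies within $2\sqrt m$ of $N\kappa$ with probability at least $3/4$. Its characteristic function is bounded in modulus by $e^{-cmt^2}$ on $[-\pi,\pi]$, so each of its values has probability at most $C/\sqrt m$.

Under $P_j$,
$$T_k=\sum_{i\in\mathcal C\cap I_k}M_i+\mathrm{Bin}(N-|\mathcal C\cap I_k|,\kappa).$$
By Chebyshev's inequality, with probability at least $1/2$ the conditional means of all the $T_k$ are within $2\sqrt m$ of $N\kappa$. The binomial variances are of order $m$. On that event, Stirling's formula shows that every integer within $2\sqrt m$ of $N\kappa$ has probability at least $c/\sqrt m$. The two conditional laws of $(T_k)$ therefore have overlap at least $c$.

Integrating over the conditioning gives measures $\nu_j$ of mass at least $c$ such that
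$$\nu_j\le P_j^\circ,\qquad\mathbb P(\mathcal G_j)\,\nu_j\le P_0^\circ(\,\cdot\,\cap\mathcal G_j\cap\mathcal D_j).$$
By disjointness and $\mathbb P(\mathcal G_j)\ge c/p$, the measure $cp^{-1}\sum_j\nu_j$ is dominated by both $P_0^\circ$ and $p^{-1}\sum_jP_j^\circ$. Since $\kappa\asymp n^{\mu-1}$, (14) completes the proof. □
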